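\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}
\newcommand{\T}{^{\intercal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
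\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bTheta}{\bm{\Theta}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\tn}{\widetilde{\mathbf{n}}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\tJ}{\widetilde{\mathbf{J}}}
\newcommand{\te}{\widetilde{e}}

\begin{document}

\title{Arbitrarily Strong Utility-Privacy Tradeoff:\\
A Short Proof and a Correction}
\author{Claude}
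\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents observe a common parameter through a linear Gaussian model
with nonsingular noise covariance. Each applies linear compression and adds
Gaussian noise before reporting to a fusion center. Wang, Song and Tay
(arXiv:2001.05618) stated necessary and sufficient conditions for the
Cram\'er-Rao lower bounds of the private parameters to approach their
largest possible values while that of the public parameter stays unchanged.
We derive such conditions from one observation: a sanitization loses no
utility exactly when it discloses each agent's summand in the centralized
estimate of the public parameter. For positive definite prior information,
this gives a short proof of their theorem. Without prior information, and
with an observation matrix of full column rank, we show that their condition
is sufficient but not necessary, and the same short argument gives the
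correct criterion. Their condition turns out to characterize when each
private parameter can be protected by one agent acting alone.
\end{abstract}

\begin{IEEEkeywords}
Inference privacy, Cram\'er-Rao lower bound, Gauss-Markov theorem, linear
sufficiency, multi-agent network.
\end{IEEEkeywords}

\section{Introduction}
Measurements collected for one purpose can usually be used for others. A
service that pools the readings of many sensors to estimate an agreed
quantity may also learn quantities that the owners of the sensors regard as
confidential. The owners can distort their readings before releasing them,
but this normally degrades the service. It is therefore useful to know when
confidentiality can be had at no cost in accuracy.

We study this question in the model of Wang, Song and Tay \cite{WST}. The
public and private parameters are linear functions of a system parameter, of
which every agent has a noisy linear observation. The agents sanitize their
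observations separately, and both utility and privacy are measured by the
Cram\'er-Rao lower bound (CRLB) at a fusion center. An \emph{arbitrarily
strong utility-privacy tradeoff} (ASUP) means that privacy can be brought as
close as desired to its ceiling with no loss of utility. The main result of
\cite{WST} is a characterization of ASUP in two parts: Theorem~1 there treats
the case without prior information, and Theorem~2 the case with prior
information.\footnote{All statements and numbers quoted from \cite{WST} refer
to its arXiv version. We have not compared it with the journal version.}

\subsection{Related Work}
Inference privacy limits what can be deduced from released data
\cite{CalFaw}. In estimation problems, it has been pursued through linear
compression \cite{Kung,SWT} and through noise designed to reduce Fisher
information \cite{FarSan}. The paper \cite{Nag} found the largest mean-square
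privacy of a single user's standard Gaussian data when a linear function of
the data has to remain recoverable.

The closest work is \cite{WST}, which contains the only argument for the ASUP
conditions that we know of. It first reduces compression to noise
perturbation, and then expands the perturbed CRLB by matrix inversion
identities, separately for the two cases. The expansions are analyzed with two
lemmas on limits of traces and, when there is no prior, with a subsequence of
eigenvectors. We take from \cite{WST} the idea of confining each agent's noise
to the null space of its block of the estimator gain. The noise-only case of
the equivalence in our Lemma~\ref{lem:utility} also appears in its proofs.

Our approach comes from linear estimation theory. The papers
\cite{BakKal,Dry} characterized the \emph{linearly sufficient} statistics,
namely those from which a best linear unbiased estimator can be recovered
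linearly. In estimation fusion, \cite{ZLZL} showed that every sensor can
compress its data without loss to at most the dimension of the estimated
quantity. Lemma~\ref{lem:utility} is a version of these facts that allows added
noise, and we do not claim the principle behind it as new. What we add is
that, applied agent by agent, it decides ASUP in a few lines.

\subsection{Our Contributions}
We assume throughout that the measurement noise covariance and the Fisher
information before sanitization are nonsingular, as the formulas of \cite{WST}
also require. Our results are as follows.
\begin{enumerate}
\item For positive definite prior information, we prove
\cite[Theorem~2]{WST} in full (Theorem~\ref{thm:prior}). Necessity is proved
directly for all combinations of compression and noise, and sufficiency with
noise alone.
\item Without prior information, \cite[Theorem~1]{WST} cannot be proved as
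stated, because its ``only if'' part is false (Example~\ref{ex:counter}). We
prove the correct necessary and sufficient condition
(Theorem~\ref{thm:noprior}). We also recover the ``if'' part of the original
statement and determine what its condition characterizes
(Proposition~\ref{prop:single}).
\item In both cases, one explicit compression maximizes the privacy of all
private parameters at once under perfect utility (Corollary~\ref{cor:max}).
\end{enumerate}
The proofs need no reduction between mechanisms, inversion identities or
convergence of eigenvectors. Necessity follows by exhibiting one estimator, and
sufficiency by expanding one square. No result of \cite{WST} is used. Our only
statistical tool is the Gauss-Markov theorem, whose proof is included in the
Appendix.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:asup} proves
the two characterizations. Section~\ref{sec:single} compares the criterion
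without prior information with that of \cite{WST}. Section~\ref{sec:max} treats
maximum privacy, and Section~\ref{sec:conclusion} concludes.

\emph{Notations:} The transpose, Moore-Penrose inverse and null space of
$\bM$ are $\bM\T$, $\bM^\dagger$ and $\Null(\bM)$. The symbols $\succeq$ and
$\succ$ refer to the positive semi-definite order, $\diag(\cdot)$ forms a block
diagonal matrix, and $\norm{\cdot}$ is the Euclidean or Frobenius norm.

\section{Problem Formulation}\label{sec:model}
This section recalls the model of \cite{WST} and the interpretation of the CRLB
as a mean squared error. Agent $i\in\{1,\ldots,S\}$ observes
$\by_i=\bH_i\bx+\bn_i\in\bbR^{N_i}$, where $\bx\in\bbR^L$. In stacked form,
\[
\by=\bH\bx+\bn\in\bbR^N,\qquad
\bn\sim\mathcal N(\bzero,\bR),\quad \bR\succ\bzero.
\]
The noises of different agents may be correlated. The public parameter is
$\bu=\bU\bx$ with $\bU\neq\bzero$, and the private parameters are
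$\bg_j=\bG_j\bx$, $j=1,\ldots,S$. An index with $\bG_j=\bzero$ carries no
privacy requirement, so $j$ will always range over the other indices.

Let $\bJ_0$ be the Fisher information of the prior. There are two cases.
\begin{enumerate}
\item \emph{No prior information:} $\bJ_0=\bzero$, $\bx$ is deterministic, and
$\bH$ has full column rank.
\item \emph{With prior information:} $\bJ_0\succ\bzero$ and
$\bP_0=\bJ_0^{-1}$. The CRLB depends on the prior only through $\bJ_0$, so we
may take $\bx\sim\mathcal N(\bzero,\bP_0)$, independent of $\bn$.
\end{enumerate}
In both cases, put
\begin{align*}
\bP_{\bx}&=(\bJ_0+\bH\T\bR^{-1}\bH)^{-1},\\
\bPsi&=\bP_{\bx}\bH\T\bR^{-1}=[\bPsi_1,\ldots,\bPsi_S],\\
\bA&=\bU\bPsi=[\bA_1,\ldots,\bA_S],
\end{align*}
where the $i$-th blocks have $N_i$ columns. With a prior, \cite{WST} defines
$\bPsi$ as $\bP_0\bH\T(\bH\bP_0\bH\T+\bR)^{-1}$. This is the same matrix, since
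$\bP_{\bx}^{-1}\bP_0\bH\T=\bH\T\bR^{-1}(\bH\bP_0\bH\T+\bR)$.

A \emph{sanitization} is a pair $\bC=\diag(\bC_1,\ldots,\bC_S)$ and
$\bTheta=\diag(\bTheta_1,\ldots,\bTheta_S)\succeq\bzero$, with blocks of size
$N_i\times N_i$. Agent $i$ sends $\ty_i=\bC_i\by_i+\bxi_i$, so that
$\ty=\bC\by+\bxi$, where $\bxi\sim\mathcal N(\bzero,\bTheta)$ is independent of
$(\bx,\bn)$. The Fisher information becomes
\[
\tJ=\bJ_0+\bH\T\bC\T\bSigma^\dagger\bC\bH,\qquad
\bSigma=\bC\bR\bC\T+\bTheta.
\]
The traces of the CRLBs for a parameter $\bF\bx$ before and after sanitization
are
\[
e(\bF)=\Tr(\bF\bP_{\bx}\bF\T),\qquad \te(\bF)=\Tr(\bF\tJ^\dagger\bF\T),
\]
except that $\te(\bF)=\infty$ if
$\Null(\tJ)\not\subseteq\Null(\bF)$.\footnote{These conventions matter only
when $\bC$ is singular. Our sufficiency proofs use $\bC=\bI$, so both theorems
remain true if such sanitizations are excluded.} The utility and privacy
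functions are
\[
u(\bC,\bTheta)=1-\frac{\te(\bU)}{e(\bU)},\qquad
p_j(\bC,\bTheta)=\frac{\te(\bG_j)}{e(\bG_j)}-1.
\]
Utility is \emph{perfect} if $u=0$. The ceiling on $p_j$ is its value when
nothing is sent. This is $\epsilon_j^{\max}=\infty$ without a prior, and
$\epsilon_j^{\max}=\Tr(\bG_j\bP_0\bG_j\T)/e(\bG_j)-1$ with one.

A linear estimator $\bK\ty$ of $\bF\bx$ is \emph{unbiased} if its error has
mean zero. With a prior this is automatic. Without one it is required for every
$\bx$, and means $\bK\bC\bH=\bF$. We use the Gauss-Markov theorem \cite{Kay} in
the following form (see the Appendix). An unbiased linear estimator exists if
and only if $\te(\bF)<\infty$. In that case, the gain
$\bK_{\bF}=\bF\tJ^\dagger\bH\T\bC\T\bSigma^\dagger$ gives one, and every
unbiased $\bK\ty$ satisfies
\begin{equation}\label{eq:gm}
\E\norm{\bK\ty-\bF\bx}^2=\te(\bF)+\E\norm{(\bK-\bK_{\bF})\ty}^2.
\end{equation}
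Thus $\te(\bF)$ is the least mean squared error of an unbiased linear
estimator. For the raw data, i.e., $(\bC,\bTheta)=(\bI,\bzero)$, the best such
estimator of $\bu$ is $\bA\by=\sum_i\bA_i\by_i$.

\section{Conditions for ASUP}\label{sec:asup}
We now characterize the following property, first without and then with prior
information.

\begin{Definition}[{\cite[Definition~1]{WST}}]
ASUP is \emph{achievable} if every choice of thresholds
$\epsilon_j<\epsilon_j^{\max}$ admits a sanitization with $u=0$ and
$p_j\geq\epsilon_j$ for all $j$.\footnote{The thresholds in \cite{WST} are
non-negative. This makes no difference when all $\epsilon_j^{\max}>0$. We allow
negative thresholds only so that an index with $\epsilon_j^{\max}=0$ does not
make the definition vacuous.}
\end{Definition}

Two lemmas serve both cases. The first identifies what the agents have to
disclose, and the second what they can hide.

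\begin{Lemma}\label{lem:utility}
A sanitization has perfect utility if and only if $\bK\bC=\bA$ and
$\bK\bTheta=\bzero$ for some $\bK=[\bK_1,\ldots,\bK_S]$. In that case,
$\bA_i\by_i=\bK_i\ty_i$ almost surely for every agent $i$.
\end{Lemma}
\begin{IEEEproof}
If $\bK\ty=\bK\bC\by+\bK\bxi$ is unbiased for $\bu$, then so is $\bK\bC\by$.
Independence of $\bxi$ and \eqref{eq:gm} for the raw data give
\[
\E\norm{\bK\ty-\bu}^2
=e(\bU)+\E\norm{(\bK\bC-\bA)\by}^2+\E\norm{\bK\bxi}^2.
\]
Hence $\te(\bU)=e(\bU)$ if and only if the last two terms vanish for some
unbiased $\bK\ty$. As $\by$ has nonsingular covariance, they vanish exactly
when $\bK\bC=\bA$ and $\bK\bTheta=\bzero$, and any such $\bK$ gives an unbiased
estimator. Because $\bC$ and $\bTheta$ are block diagonal, these equations read
$\bK_i\bC_i=\bA_i$ and $\bK_i\bTheta_i=\bzero$, which proves the last claim.
\end{IEEEproof}

\begin{Lemma}\label{lem:noise}
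Let $\bQ=\diag(\bQ_1,\ldots,\bQ_S)$ be an orthogonal projection with
$\bA\bQ=\bzero$, and let $t>0$. The sanitization $(\bI,t\bQ)$ has perfect
utility, and for all $\bff,\bz\in\bbR^L$ with $\bQ\bH\bz=\bH\bz$,
\begin{equation}\label{eq:lower}
\te(\bff\T)\geq 2\bff\T\bz-\bz\T\bJ_0\bz-\norm{\bH\bz}^2/t.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
For the utility, take $\bK=\bA$ in Lemma~\ref{lem:utility}. Here
$\tJ=\bJ_0+\bH\T(\bR+t\bQ)^{-1}\bH\succ\bzero$, and expanding
$\norm{\tJ^{-1/2}\bff-\tJ^{1/2}\bz}^2\geq0$ gives
$\te(\bff\T)\geq2\bff\T\bz-\bz\T\tJ\bz$. Choose $r>0$ with $\bR\succeq r\bI$.
Then $(\bR+t\bQ)^{-1}\preceq(r\bI+t\bQ)^{-1}$, and the latter matrix maps
$\bH\bz$ to $\bH\bz/(r+t)$. Therefore
$\bz\T\tJ\bz\leq\bz\T\bJ_0\bz+\norm{\bH\bz}^2/t$.
\end{IEEEproof}

Let $\bQ_i^\star$ be the orthogonal projection onto $\Null(\bA_i)$, and put
$\bQ^\star=\diag(\bQ_1^\star,\ldots,\bQ_S^\star)$. By Lemma~\ref{lem:noise},
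$(\bI,t\bQ^\star)$ has perfect utility and satisfies \eqref{eq:lower} for every
$\bz$ in the subspace
\[
\calZ=\{\bz\in\bbR^L:\ \bA_i\bH_i\bz=\bzero\text{ for } i=1,\ldots,S\}.
\]

\subsection{ASUP without prior information}
\begin{Theorem}\label{thm:noprior}
Suppose $\bR\succ\bzero$, $\bJ_0=\bzero$ and $\bH$ has full column rank. Then
ASUP is achievable if and only if, for each $\bG_j\neq\bzero$, some
$\bz\in\calZ$ has $\bG_j\bz\neq\bzero$. In that case, it is achieved by
$(\bI,t\bQ^\star)$ with $t$ large.
\end{Theorem}
\begin{IEEEproof}
For necessity, suppose that $\bG_j$ vanishes on $\calZ$. Its rows then lie in
the span of the rows of the matrices $\bA_i\bH_i$, say
$\bG_j=\sum_i\bM_i\bA_i\bH_i$. Thus $\sum_i\bM_i\bA_i\by_i$ is unbiased for
$\bg_j$. By Lemma~\ref{lem:utility}, it is a linear function of $\ty$ whenever
utility is perfect, and then
\[
\te(\bG_j)\leq\E\Bigl\lVert\sum_i\bM_i\bA_i\bn_i\Bigr\rVert^2.
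\]
This finite bound does not depend on the sanitization, so ASUP is not
achievable.

For sufficiency, given $j$, choose a row $\bff\T$ of $\bG_j$ and $\bz\in\calZ$
with $\bff\T\bz=1$. Under $(\bI,t\bQ^\star)$, applying \eqref{eq:lower} to
$\sqrt t\,\bz$ gives
\[
\te(\bG_j)\geq\te(\bff\T)\geq2\sqrt t-\norm{\bH\bz}^2.
\]
Hence $u=0$ for all $t$, and every $p_j\to\infty$ as $t\to\infty$.
\end{IEEEproof}

\subsection{ASUP with prior information}
The next statement is \cite[Theorem~2]{WST}.

\begin{Theorem}\label{thm:prior}
Suppose $\bR\succ\bzero$ and $\bJ_0\succ\bzero$. Then ASUP is achievable if and
only if
\begin{equation}\label{eq:prior}
\bU\bPsi_i\bH_i\bP_0\bG_j\T=\bzero\qquad\text{for all } i,j.
\end{equation}
In that case, it is achieved by $(\bI,t\bQ^\star)$ with $t$ large.
\end{Theorem}
\begin{IEEEproof}
The matrix in \eqref{eq:prior} is the cross-covariance
$\bD=\E[\bA_i\by_i\bg_j\T]$. For necessity, suppose $\bD\neq\bzero$ for some
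$i,j$. The estimator $s\bD\T\bA_i\by_i$ of $\bg_j$ has mean squared error
\[
\Tr(\bG_j\bP_0\bG_j\T)-2s\norm{\bD}^2+s^2\,\E\norm{\bD\T\bA_i\by_i}^2.
\]
For a small fixed $s>0$, this is a constant $c<\Tr(\bG_j\bP_0\bG_j\T)$. By
Lemma~\ref{lem:utility}, the estimator is a linear function of $\ty$ whenever
utility is perfect, and then $\te(\bG_j)\leq c$. So $p_j$ stays bounded away
from $\epsilon_j^{\max}$, and ASUP is not achievable.

For sufficiency, \eqref{eq:prior} says that $\bP_0\bff\in\calZ$ for every row
$\bff\T$ of $\bG_j$. Under $(\bI,t\bQ^\star)$, take $\bz=\bP_0\bff$ in
\eqref{eq:lower} and sum over the rows to get
\[
\te(\bG_j)\geq\Tr(\bG_j\bP_0\bG_j\T)-\norm{\bH\bP_0\bG_j\T}^2/t.
\]
Hence $u=0$, and any thresholds $\epsilon_j<\epsilon_j^{\max}$ are met once $t$
is large.
\end{IEEEproof}

\section{Protection by a Single Agent}\label{sec:single}
This section relates Theorem~\ref{thm:noprior} to \cite[Theorem~1]{WST}. Assume
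that there is no prior information, so that $\bPsi\bH=\bI$ and $\bA\bH=\bU$. Let
$\bPhi=\bR^{-1}-\bR^{-1}\bH\bP_{\bx}\bH\T\bR^{-1}$, let $\bPhi_{ii}$ be its
$i$-th diagonal block, and put
\[
\bXi_i=\begin{bmatrix}\bU\bPsi_i\\ \bPhi_{ii}\end{bmatrix}.
\]
The assertion of \cite[Theorem~1]{WST} is that ASUP is achievable if and only
if each $\bG_j\neq\bzero$ has an agent $i$ with
\begin{equation}\label{eq:wst}
\rank(\bXi_i)<N_i\ \text{ and }\
\bG_j\bPsi_i\neq\bM\bXi_i\text{ for all }\bM.
\end{equation}
The ``only if'' part already fails for two identical agents.

\begin{Example}\label{ex:counter}
Take $S=L=2$, $\bH_1=\bH_2=\bI_2$, $\bR=\bI_4$, $\bU=[1,0]$ and
$\bG_1=\bG_2=[0,1]$. Then
\[
\bP_{\bx}=\frac12\bI_2,\qquad
\bPhi=\frac12\begin{bmatrix}\bI_2&-\bI_2\\-\bI_2&\bI_2\end{bmatrix}.
\]
Both blocks $\bPhi_{ii}$ are nonsingular, so $\rank(\bXi_i)=N_i$ and
\eqref{eq:wst} fails for both agents. Now let $\bC=\bI_4$ and
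$\bTheta_1=\bTheta_2=\diag(0,t)$. Then $\tJ^{-1}=\frac12\diag(1,1+t)$, which
gives $u=0$ and $p_1=p_2=t$. Thus ASUP is achievable.
\end{Example}

The necessity argument in \cite{WST} passes from $\bw\T\bPhi\bw=0$ to
$\bPhi_{ii}\bw_i=\bzero$, where $\bw_i$ is the $i$-th block of $\bw$. In
Example~\ref{ex:counter}, the vector $\bw=[0,1,0,1]\T/\sqrt2$ satisfies the
first equation but not the second. The two agents can hide the second
coordinate together, although neither can do so alone. The next result shows
that this is exactly what \eqref{eq:wst} leaves out.

\begin{Proposition}\label{prop:single}
Under the assumptions of Theorem~\ref{thm:noprior}, fix an agent $i$ and
$\bG_j\neq\bzero$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:wst} holds.
\item[(b)] Some $\bz$ has $\bG_j\bz\neq\bzero$, $\bU\bz=\bzero$, and
$\bH_k\bz=\bzero$ for all $k\neq i$.
\item[(c)] The supremum of $p_j$ is infinite over the sanitizations with
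perfect utility in which every agent $k\neq i$ sends $\by_k$ unchanged.
\end{enumerate}
Moreover, every $\bz$ as in (b) lies in $\calZ$. Hence
Theorem~\ref{thm:noprior} implies the ``if'' part of \cite[Theorem~1]{WST}.
\end{Proposition}
\begin{IEEEproof}
Condition (a) says that some $\bv\in\bbR^{N_i}$ has $\bXi_i\bv=\bzero$ and
$\bG_j\bPsi_i\bv\neq\bzero$. For any $\bv$, let $\bw\in\bbR^N$ have $i$-th block
$\bv$ and all other blocks zero. Since
\[
\bPhi=(\bI-\bH\bPsi)\T\bR^{-1}(\bI-\bH\bPsi),
\]
the equation $\bPhi_{ii}\bv=\bzero$ is equivalent to $\bw\T\bPhi\bw=0$, and
hence to $\bw=\bH\bz$ for some $\bz$, necessarily $\bz=\bPsi\bw=\bPsi_i\bv$. The
vectors $\bz$ arising in this way are those with $\bH_k\bz=\bzero$ for all
$k\neq i$. Thus (a) and (b) are equivalent.

If (b) holds, then $\bA_i\bH_i\bz=\bA\bH\bz=\bU\bz=\bzero$, so $\bz\in\calZ$.
Lemma~\ref{lem:noise} applies to this $\bz$ with $\bQ_i=\bQ_i^\star$ and
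$\bQ_k=\bzero$ for $k\neq i$. The sufficiency argument for
Theorem~\ref{thm:noprior} then gives (c).

If (b) fails, then $\bG_j=\bM\bU+\sum_{k\neq i}\bM_k\bH_k$ for some matrices
$\bM,\bM_k$. Thus $\bM\bA\by+\sum_{k\neq i}\bM_k\by_k$ is unbiased for $\bg_j$.
By Lemma~\ref{lem:utility}, it is a linear function of $\ty$ under every
sanitization in (c). Its mean squared error bounds $\te(\bG_j)$ uniformly, so
(c) fails.
\end{IEEEproof}

The gap between the two criteria is not confined to symmetric examples. Suppose
that the stacked observation matrix of any $S-1$ agents has full column rank.
Then (b), and hence \eqref{eq:wst}, never holds. If also $S\rank(\bU)<L$, then
$\dim\calZ\geq L-S\rank(\bU)>0$, and Theorem~\ref{thm:noprior} gives ASUP for
almost all $\bG_1,\ldots,\bG_S$.

\section{The Most Private Sanitization with Perfect Utility}\label{sec:max}
Lemma~\ref{lem:utility} also determines how much privacy is free of cost when
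ASUP is not achievable.

\begin{Corollary}\label{cor:max}
In either case of Section~\ref{sec:model}, let $\bC^\star=\bI-\bQ^\star$. Then
$u(\bC^\star,\bzero)=0$, and every sanitization with $u(\bC,\bTheta)=0$
satisfies $p_j(\bC,\bTheta)\leq p_j(\bC^\star,\bzero)$ for all $j$.
\end{Corollary}
\begin{IEEEproof}
Since $\bA\bC^\star=\bA$, Lemma~\ref{lem:utility} gives perfect utility. The
blocks of $\bC^\star\by$ are $\bA_i^\dagger\bA_i\by_i$. By the same lemma, every
linear estimator based on $\bC^\star\by$ is a linear function of $\ty$ whenever
$u(\bC,\bTheta)=0$. The inequality now follows from \eqref{eq:gm}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
In the linear Gaussian model of Section~\ref{sec:model}, perfect utility forces
agent $i$ to disclose $\bA_i\by_i$ and nothing more. ASUP is therefore a
property of these $S$ statistics. With a prior, it holds exactly when they are
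uncorrelated with the private parameters, which is the condition of \cite{WST}.
Without a prior, it holds exactly when no non-zero private parameter has an
unbiased linear estimator based on them, which corrects the condition of
\cite{WST}. The argument relies on utility being exactly perfect. It does not
address the tradeoff when some loss of utility is allowed, or noise design under
a power constraint.

\appendix[Derivation of \eqref{eq:gm}]
We give the standard argument. Write $\ty=\tH\bx+\tn$, where $\tH=\bC\bH$ and
$\tn=\bC\bn+\bxi$ has covariance $\bSigma$. Since $\bR\succ\bzero$, we have
$\Null(\bSigma)\subseteq\Null(\bC\T)$. The columns of $\tH$ therefore lie in the
range of $\bSigma$, on which $\bSigma^\dagger$ is positive definite. If
$\bJ_0=\bzero$, it follows that $\Null(\tJ)=\Null(\tH)$, so $\te(\bF)<\infty$ if
and only if $\bF=\bK\tH$ for some $\bK$. If $\bJ_0\succ\bzero$, then $\te(\bF)$
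is finite and every linear estimator is unbiased.

Assume $\te(\bF)<\infty$ and put $\bW=\bF\tJ^\dagger$, so that $\bW\tJ=\bF$ and
$\bK_{\bF}\tH=\bF-\bW\bJ_0$. The error of $\bK_{\bF}\ty$ is
$\bd=\bK_{\bF}\tn-\bW\bJ_0\bx$. It has mean zero, and
\begin{align*}
\E[\bd\bd\T]&=\bW(\tJ-\bJ_0)\bW\T+\bW\bJ_0\bW\T=\bF\tJ^\dagger\bF\T,\\
\E[\bd\ty\T]&=\bW\bigl(\bI-\E[\bJ_0\bx\bx\T]\bigr)\tH\T.
\end{align*}
With a prior, the second expression is zero. Without one it equals $\bW\tH\T$,
while $(\bK-\bK_{\bF})\tH=\bzero$ for every unbiased $\bK\ty$. In both cases,
$\E[\bd\ty\T](\bK-\bK_{\bF})\T=\bzero$. Expanding
$\E\norm{\bd+(\bK-\bK_{\bF})\ty}^2$ gives \eqref{eq:gm}.

\begin{thebibliography}{10}
\bibitem{WST}
C.~X. Wang, Y.~Song, and W.~P. Tay, ``Arbitrarily strong utility-privacy
tradeoff in multi-agent systems,'' arXiv:2001.05618, 2020. Journal version in
\emph{IEEE Trans. Inf. Forensics Security}.

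\bibitem{CalFaw}
F.~du Pin Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in
\emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2012.

\bibitem{Kung}
S.~Y. Kung, ``Compressive privacy: From information/estimation theory to
machine learning,'' \emph{IEEE Signal Process. Mag.}, vol.~34, no.~1, 2017.

\bibitem{SWT}
Y.~Song, C.~X. Wang, and W.~P. Tay, ``Compressive privacy for a linear
dynamical system,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15,
pp.~895--910, 2020.

\bibitem{FarSan}
F.~Farokhi and H.~Sandberg, ``Ensuring privacy with constrained additive noise
by minimizing Fisher information,'' \emph{Automatica}, vol.~99, pp.~275--288,
2019.

\bibitem{Nag}
A.~Nageswaran, ``Gaussian data privacy under linear function recoverability,''
arXiv:2306.16694, 2023.

\bibitem{BakKal}
J.~K. Baksalary and R.~Kala, ``Linear transformations preserving best linear
unbiased estimators in a general Gauss-Markoff model,'' \emph{Ann. Statist.},
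vol.~9, no.~4, pp.~913--916, 1981.

\bibitem{Dry}
H.~Drygas, ``Sufficiency and completeness in the general Gauss-Markov model,''
\emph{Sankhy\=a Ser. A}, vol.~45, pp.~88--98, 1983.

\bibitem{ZLZL}
K.~Zhang, X.~R. Li, P.~Zhang, and H.~Li, ``Optimal linear estimation
fusion---Part VI: Sensor data compression,'' in \emph{Proc. Int. Conf.
Information Fusion}, 2003.

\bibitem{Kay}
S.~M. Kay, \emph{Fundamentals of Statistical Signal Processing: Estimation
Theory}. Englewood Cliffs, NJ: Prentice-Hall, 1993.
\end{thebibliography}

\end{document}
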